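# Robust Polynomial-Time Learning is Learning by Enumeration, Assuming Exponentially Hard One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bārzdiņš conjectured that a class which stays learnable under all effective transformations can be learned by enumeration. This is false for learning in the limit, but Ott and Stephan recovered it by asking one learner to handle all primitive recursive transformations. This paper treats the conjecture for distribution-free learning in polynomial time. Assume that there are one-way functions which are exponentially hard for circuits. Then all polynomial-time images of a class can be predicted slightly better than by chance iff the answers which its members give to any short sequence of queries are contained in a list computable in deterministic polynomial time. This holds for truth-table operators with nonadaptive queries and for Turing operators with adaptive queries. Whenever such lists exist, one learner handles all operators of the respective type, even under arbitrary noise. For nonuniform learners which must output a hypothesis for the untransformed function, the conjecture is equivalent to a nonuniform almost-everywhere form of W[P] ≠ FPT. For operators with subpolynomially many queries it is false.

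## 1 Introduction

A learner may succeed only because the data arrive in a convenient form. The extreme case is a function which displays its own program as its first value. Efficient learning has milder cases. Gaussian elimination finds one parity function among $2^n$ candidates, but it needs each example to be a linear equation. Enumeration has no such weakness: a list of candidates can be pushed through any transformation of the data.

Bārzdiņš conjectured that enumeration is the only method with this stability. Zeugmann [21] confirmed this for totally reliable learners. Fulk [6] refuted it for ordinary learning in the limit, and Jain, Smith and Wiehagen [13] showed that even self-reference can survive every general recursive operator. Case, Jain, Stephan and Wiehagen [4] classified further criteria. Ott and Stephan [17] introduced *hyperrobust* learning, in which one learner faces the images under all primitive recursive truth-table operators at once. They proved that hyperrobust explanatory learning is exactly learning by enumeration.

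Ott and Stephan remark that polynomial-time operators would serve equally well. Their learner, however, has unlimited resources. For such a learner the parities, the halfspaces and even all Boolean circuits are learnable by enumeration. Their theorem therefore does not distinguish efficient algorithms from exhaustive search. This leads to the question studied here:

> If a class stays learnable in polynomial time under every polynomial-time operator, must it be learnable by an enumeration of polynomial length?

An unconditional positive answer would imply P ≠ NP, since under P = NP every image of the parity functions is learnable. Theorem 3.1 gives a positive answer for every class, provided that exponentially hard one-way functions exist. Under this assumption, weak prediction of each image separately already yields enumeration, and so robust and hyperrobust learning coincide. Theorem 4.1 finds the exact assumption needed for nonuniform explanatory learners. Theorem 2.5 shows that the operators must be allowed polynomially many queries.

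Ott and Stephan motivate their notion with rectangles in the plane, and this example shows how the two kinds of operator differ. Axis-parallel rectangles have few patterns on any given sample, so they survive all truth-table operators. Under the same assumption, they do not survive all adaptive operators.

That cryptography yields unlearnable classes goes back to Valiant [20], Goldreich, Goldwasser and Micali [7], and Kearns and Valiant [14]. Hardness for small parameters or small VC dimension has been studied by Brand, Ganian and Simonov [3] and by Blanc, Koch, Strassle and Tan [1]. These lower bounds concern particular classes. Here the class is arbitrary, and a learner has to be converted into an enumerator. Counting does not suffice for this, as a class with one function of each size may fail to be enumerable.

The proof uses a logarithmically short hash of the target's values as a secret key. A successful learner then recognizes the right key, and list decoding recovers the values. This last step follows Goldreich and Levin [8] and resembles Sivakumar's treatment of membership comparable sets [19]. Polynomial lists require hardness exponential in the key length, so a generator with superlinear seed, such as that of Haitner, Harnik and Reingold [9], does not suffice. The difficulty is avoided by letting encryption take exponential time in the key length. The enumerator can afford this, while the operator only has to decrypt.

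## 2 General Results

A *class* is a sequence $S=(S_1,S_2,\dots)$ of nonempty sets of functions $f:\{0,1\}^*\to\{0,1\}$. The index is a size parameter, and no computability of $S$ is assumed. Logarithms are binary, and accuracy parameters $\varepsilon$ are reciprocals of integers.

A *T-operator* $\Theta$ is a deterministic oracle machine which computes a bit $\Theta(f)(x)$ in time polynomial in $|x|$, with one bound for all oracles $f$. It is a *tt-operator* if it writes down all its queries before it receives an answer. Throughout, $r$ stands for either tt or T. The image $\Theta(S)$ is taken separately for each size.

Let $\Theta_0,\Theta_1,\dots$ be a standard list of the $r$-operators. Let $\Theta_{e,t}$ be $\Theta_e$ stopped after $t$ steps, with default output $0$. It can be simulated in time polynomial in $e+t$.

A *tt-probe* is a finite nonempty list of queries. A *T-probe* is an oracle program without input, together with a time bound in unary. For a probe $D$ of description length $|D|$, let $D(f)$ be the sequence of answers which $f$ gives to it, padded with zeros to length $|D|$.

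**Definition 2.1** $S$ is *$r$-enumerable* iff there is a deterministic polynomial-time algorithm $E$ such that, for every $n$ and every $r$-probe $D$, the list $E(1^n,D)$ contains $D(f)$ for all $f\in S_n$.

As in the classical notion, the list may have superfluous entries. Clearly, T-enumerable classes are tt-enumerable.

Learners are probabilistic and receive independent examples. They are clocked, so their time bounds hold on all data. A *hypothesis* is a deterministic program for a Boolean function, with a time bound in unary and default output $0$.

**Definition 2.2** In (a) and (b), the requirement applies to all $n,\ell\ge1$, all $f\in S_n$ and all distributions $\mu$ on strings of length at most $\ell$.

(a) $S$ is *predictable* iff there are a learner and a constant $c$ with the following property. Given $n,\ell$, examples $(x,f(x))$ with $x\sim\mu$, and a fresh $x\sim\mu$, it outputs $f(x)$ within $(n+\ell)^c$ steps with probability at least $\frac12+(n+\ell)^{-c}$. The class $S$ is *$r$-robustly predictable* iff $\Theta(S)$ is predictable for every $r$-operator $\Theta$.

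(b) $S$ is *explainable through $\Theta$* iff some learner, given $n,\ell,\varepsilon$ and examples $(x,\Theta(f)(x))$ with $x\sim\mu$, runs in time polynomial in $n,\ell,1/\varepsilon$ and with probability at least $\frac23$ outputs a hypothesis $h$ satisfying
$$\Pr_{x\sim\mu}[\Theta(h)(x)\ne\Theta(f)(x)]\le\varepsilon .$$
It is *$r$-robustly explainable* iff this holds for every $r$-operator.

(c) $S$ is *$r$-hyperrobustly learnable* iff one learner does the following. It receives $n,t,\varepsilon$ and examples from an arbitrary distribution of labelled strings of length at most $t$. In time polynomial in $n,t,1/\varepsilon$ it outputs an index $e'\le t$ and a hypothesis $h$. With probability at least $\frac23$, the error of $\Theta_{e',t}(h)$ exceeds the least error of any $\Theta_{e,t}(f)$ with $e\le t$ and $f\in S_n$ by at most $\varepsilon$.

In (c) the operator is unknown and the labels may be arbitrarily noisy. Robust explainability and hyperrobust learnability both imply robust predictability, because $\varepsilon=\frac1{10}$ gives a correct prediction with probability at least $\frac35$.

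Occam's razor [2] will be used in the following form. For a finite set $\mathcal H$ of functions and $O((1+\log|\mathcal H|)/\varepsilon)$ examples, with probability at least $\frac23$ every consistent member of $\mathcal H$ has error at most $\varepsilon$. If P = NP, a parity whose image fits a given sample can be found in polynomial time. This justifies the remark in the introduction.

**Fact 2.3** (a) *The axis-parallel rectangles in $\{0,\dots,2^n-1\}^2$ are tt-enumerable but not T-enumerable.*
(b) *For fixed $k$, the functions with at most $k$ ones are T-enumerable.*
(c) *The parities on $n$ variables are not tt-enumerable. This remains true for a subclass with one function for each $n$.*

**Proof** (a) On $m$ points, a nonempty pattern is determined by its bounding box, so at most $m^4+1$ patterns have to be listed. But binary search for the width of $[0,a]\times\{0\}$ has $2^n$ outcomes.

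(b) An outcome is determined by the at most $k$ moments at which a string with value $1$ is queried for the first time.

(c) The unit vectors form a probe which reveals the coefficient vector. Each entry of an enumerator's list for this probe has a description of length $O(\log n)$. Now choose an incompressible coefficient vector for each $n$. ∎

The next theorem shows that enumeration gives all the forms of learning above. Its proof combines the halving algorithm [16] with the idea of Hopkins, Kane, Lovett and Mahajan [11] to generate candidates from unlabelled data.

**Theorem 2.4** *Every $r$-enumerable class is $r$-robustly explainable and $r$-hyperrobustly learnable. The hyperrobust learner reads only $O(\varepsilon^{-2}\log(2nt/\varepsilon))$ labels.*

**Proof** Let $E$ be an enumerator. Fix $e\le t$ and a distribution $\mu$ of instances. A polynomial-size list of hypotheses is constructed from unlabelled examples such that, for each fixed $f\in S_n$, with probability at least $\frac9{10}$ some member $h$ satisfies
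$$\Pr_{x\sim\mu}[\Theta_{e,t}(h)(x)\ne\Theta_{e,t}(f)(x)]\le\varepsilon/2. \tag{1}$$

By adding dummy queries, assume that $\Theta_{e,t}$ makes exactly $t$ queries, each of length at most $t$. Let $\nu$ be the distribution of the $j$-th query in the computation of $\Theta_{e,t}(f)(x)$, where $x\sim\mu$ and $j$ is uniform in $\{1,\dots,t\}$. The computations with oracles $f$ and $h$ agree unless $h$ differs from $f$ on a query of the first. So (1) holds whenever $h$ has error at most $\varepsilon/(2t)$ under $\nu$.

For a number $m$ chosen below, draw $m-1$ such pairs $(x,j)$. Running the operator on these instances is an $r$-probe $D$. For each entry of $E(1^n,D)$, replay the computations with that entry as the sequence of answers, and record the selected queries and their answers. This gives a candidate sample $(z_1,b_1),\dots,(z_{m-1},b_{m-1})$. For the entry $D(f)$, the $z_i$ are independent with distribution $\nu$, and $b_i=f(z_i)$.

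For each candidate sample and each $k\in\{0,\dots,m-1\}$, put the following hypothesis $h_k$ on the list.

> On an input $z$ with $|z|\le t$, apply $E$ to the probe which queries the set $\{z_1,\dots,z_{m-1},z\}$ in lexicographic order. Keep the entries which have values $b_1,\dots,b_k$ at $z_1,\dots,z_k$. Output their majority value at $z$, or $0$ in case of a tie.

Let $L$, a polynomial in $n,m,t$, bound the number of entries which $E$ returns here. Consider the true sample and an independent $z_m\sim\nu$. The list used for $h_k(z_m)$ is a symmetric function of $z_1,\dots,z_m$. Exchanging $z_m$ and $z_{k+1}$ therefore shows that the expected error of $h_k$ equals the probability that the majority of the entries correct on $z_1,\dots,z_k$ is wrong on $z_{k+1}$.

Each such mistake removes at least half of the remaining entries, and the true entry is never removed. So the expected sum of the errors of $h_0,\dots,h_{m-1}$ is at most $\log L$. By Markov's inequality, with probability at least $\frac9{10}$ some $h_k$ has error at most $10(\log L)/m$. A polynomially large $m$ makes this at most $\varepsilon/(2t)$, which proves (1).

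The hyperrobust learner builds these lists for all $e\le t$. It outputs the pair $(e,h)$ with the least error on a fresh labelled sample. By Hoeffding's inequality, the stated number of labels estimates all errors within $\varepsilon/4$ with probability at least $\frac9{10}$. Applying (1) to an optimal pair $(e,f)$ gives the required bound. To explain $S$ through a fixed $\Theta_e$, use only that index, with $t$ bounding $e$, $\ell$ and the running time. ∎

Ott and Stephan require their family of operators to be sufficiently rich. In the present setting, richness can be measured by the number of queries.

**Theorem 2.5** (a) *For each $\delta>0$, robust predictability is unchanged if only operators with at most $|x|^\delta$ queries are admitted.*
(b) *There is a class which is not tt-enumerable but is explainable through every T-operator making $\ell^{o(1)}$ queries on inputs of length at most $\ell$.*

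**Proof** (a) Given any operator, pad its inputs to a polynomial length at which the query bound holds, and output $0$ on insufficiently padded inputs. A predictor for the new image gives one for the old image by padding the examples.

(b) List the countably many operators in question, not necessarily effectively, and let $q_i(\ell)$ be the query bound of the $i$-th one. Choose an increasing sequence $N_1,N_2,\dots$ such that
$$(q_i(\ell)+1)^k\le N_k\,\ell\qquad\text{for all }i\le k\text{ and }\ell\ge1.$$
Let $k(n)$ be the largest $k$ with $N_k\le n$, or $0$ if there is none. Let $S_n$ consist of the characteristic functions of the sets of at most $k(n)$ of the first $n$ strings. Since $k(n)\to\infty$, querying these strings has superpolynomially many outcomes.

The learner for the $i$-th operator $\Theta$ draws $O(n/\varepsilon)$ examples. It searches breadth first through subsets $P$ of the first $n$ strings, starting at $\emptyset$. If $\Theta(\chi_P)$ fits the sample, it outputs $\chi_P$. Otherwise it picks a misclassified example. The children of $P$ are the sets $P\cup\{z\}$, where $z\notin P$ is among the first $n$ strings and is queried on that example.

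If $P\subseteq f^{-1}(1)$, then one of these queries lies in $f^{-1}(1)$, since otherwise the computations with $\chi_P$ and $f$ would agree. So the search succeeds by depth $k(n)$. It visits at most $(q_i(\ell)+1)^{k(n)}\le\max(n,N_i)\,\ell$ sets. Occam's razor, applied to the $2^n$ possible sets, completes the proof. ∎

## 3 One-Way Functions Leave Only Enumeration

This section uses the following assumption.

> **(OW)** There are a length-preserving polynomial-time function $g$ and a constant $\alpha>0$ such that, for almost all $\lambda$, every circuit of size at most $2^{\alpha\lambda}$ finds a preimage of $g(s)$ with probability at most $2^{-\alpha\lambda}$, where $s$ is uniform in $\{0,1\}^\lambda$.

No injectivity or regularity of $g$ is required. Circuit size includes the input gates. Hardness bounds for circuits also hold for probabilistic circuits, as one may fix their random choices.

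**Theorem 3.1** *Assume* (OW). *For every class $S$ and each $r\in\{\mathrm{tt},\mathrm T\}$, the following are equivalent.*

(a) *$S$ is $r$-robustly predictable.*
(b) *$S$ is $r$-robustly explainable.*
(c) *$S$ is $r$-hyperrobustly learnable.*
(d) *$S$ is $r$-enumerable.*

By Section 2, only (a) ⇒ (d) remains. Its proof uses three published results. All linear algebra is over the field with two elements.

- *Goldreich and Levin* [8]. A probabilistic algorithm, given $m,\eta$ and an oracle $P:\{0,1\}^m\to\{0,1\}$, outputs a list in time polynomial in $m/\eta$. Each $K$ with $\Pr_a[P(a)=a\cdot K]\ge\frac12+\eta$ is on the list with probability at least $\frac12$.
- *The leftover hash lemma* [10]. Suppose $X\in\{0,1\}^\lambda$ takes each value with probability at most $p$, and $A$ is an independent uniform $a\times\lambda$ matrix. Then $(A,AX)$ has statistical distance at most $\frac12\sqrt{2^ap}$ from uniform.
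- *Impagliazzo and Wigderson* [12]. Suppose a language decidable in time $2^{O(n)}$ needs circuits of size $2^{\Omega(n)}$ at almost all lengths. Then one can compute from $1^s$, in deterministic polynomial time, a set of strings which contains an accepted input for every circuit of size at most $s$ accepting at least two thirds of its inputs.

The first lemma is the usual many-bit form of the Goldreich–Levin theorem. Its proof is included because the factor $2^{-j}$ matters later.

**Lemma 3.2** *There are a constant $d$ and a probabilistic algorithm $R$ with the following property. Let $K\in\{0,1\}^m$ and $\eta>0$, and let $C$ be a probabilistic test with*
$$\Pr[C(H,HK)=1]-\Pr[C(H,u)=1]\ge\eta,$$
*where the $j\times m$ matrix $H$ and the vector $u\in\{0,1\}^j$ are uniform and independent. Then $R$, given $m,j,\eta$ and access to $C$, outputs $K$ with probability at least $2^{-j}(\eta/(2mj))^d$. It draws the random choices of $C$ once and then takes at most $(2mj/\eta)^d$ steps, counting a call of $C$ as one step. The random choices of $C$ may have any distribution.*

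**Proof** Let $p_i$ be the acceptance probability when the first $i$ bits of the second argument come from $HK$ and the others are uniform. Then $p_j-p_0\ge\eta$.

Choose at random an index $i\in\{1,\dots,j\}$, all rows of $H$ except the $i$-th, bits $u_i,\dots,u_j$, and the random choices of $C$. Define $P(a)$ by running $C$ with $a$ as row $i$, with the correct first $i-1$ bits, and with $u_i,\dots,u_j$ as the other bits. Let $P(a)=u_i$ if $C$ accepts, and $P(a)=1-u_i$ otherwise.

For given $i$, the probability that $P(a)=a\cdot K$ is $\frac12+p_i-p_{i-1}$. Its average over $i$ is at least $\frac12+\eta/j$. So with probability at least $\eta/j$, the choices produce a function $P$ with agreement at least $\frac12+\eta/(2j)$.

The first $i-1$ bits do not depend on $a$, and $R$ guesses them correctly with probability at least $2^{-j}$. It then runs the Goldreich–Levin algorithm and outputs a random member of the list. ∎

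The next lemma encrypts a message which is longer than the key by a constant factor. It applies the hashing method of Håstad, Impagliazzo, Levin and Luby [10] to a set on which $g$ is nearly regular. Exhaustive search finds this set, and a public shift moves any key into it.

**Lemma 3.3** *Assume* (OW). *There are an integer $q\ge1$, a rational $\gamma>0$, a probabilistic algorithm* Enc *and a deterministic polynomial-time algorithm* Dec *such that the following holds for almost all $b$, with $\lambda=qb$.*

(a) *For every key $u\in\{0,1\}^\lambda$ and message $w\in\{0,1\}^{\lambda+b}$, the ciphertext $\mathrm{Enc}(u,w)$ is computed in time $2^{O(\lambda)}$ and has length $O(\lambda^2)$. It always satisfies $\mathrm{Dec}(u,\mathrm{Enc}(u,w))=w$.*

(b) *There is a distribution $\Delta_\lambda$ such that, for every fixed $w$ and uniform $u$, no circuit of size $2^{\gamma\lambda}$ distinguishes $\mathrm{Enc}(u,w)$ from $\Delta_\lambda$ with advantage greater than $2^{-\gamma\lambda}$.*

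**Proof** Take $q\ge4/\alpha$. The constant $\gamma<1/(2q)$ is fixed at the end. For some $\kappa\in\{0,\dots,\lambda\}$, at least $2^\lambda/(\lambda+1)$ strings $s\in\{0,1\}^\lambda$ satisfy
$$2^\kappa\le|g^{-1}(g(s))|<2^{\kappa+1}.$$
Take the least such $\kappa$. Let $\Sigma$ consist of the lexicographically first of these strings, their number being the largest possible power of two. Then $|\Sigma|\ge2^\lambda/(2\lambda+2)$, and $\kappa$ and $\Sigma$ can be computed in time $2^{O(\lambda)}$. Put
$$a=\max(0,\lambda-\kappa-b),\qquad j=\lambda+b-a,$$
and note that $1\le j\le\kappa+2b$.

To encrypt, choose uniformly a string $s\in\Sigma$, an $a\times\lambda$ matrix $A$ and a $j\times\lambda$ matrix $B$. Output
$$\bigl(u\oplus s,\ A,\ B,\ w\oplus(A\,g(s),\,Bs)\bigr).$$
Given $u$, the algorithm Dec recovers first $s$ and then $w$. This proves (a).

Let $\Delta_\lambda$ be uniform on the tuples of this format. For uniform $u$, the first component of the ciphertext is uniform and independent of $s,A,B$. Consider the intermediate distribution in which $Bs$ is replaced by an independent uniform string. The variable $g(s)$ takes each value with probability at most $4(\lambda+1)2^{\kappa-\lambda}$. So the intermediate distribution is within distance $\sqrt{(\lambda+1)2^{-b}}$ of $\Delta_\lambda$, by the leftover hash lemma if $a>0$ and trivially if $a=0$. For large $\lambda$ this distance is less than $\eta=2^{-\gamma\lambda}/2$.

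If (b) fails, some circuit of size $2^{\gamma\lambda}$ therefore distinguishes the real from the intermediate distribution with advantage at least $\eta$. Build $w$ into this circuit, let it choose $A$ and the first component itself, and negate it if necessary. This yields a test $C$ with
$$\Pr[C(g(s),B,Bs)=1]-\Pr[C(g(s),B,z)=1]\ge\eta,$$
where $z$ is uniform in $\{0,1\}^j$. Call $s\in\Sigma$ *good* if the difference for this fixed $s$ is at least $\eta/2$. At least $\eta|\Sigma|/2$ strings are good.

To invert $g$ at $y$, run $R$ with the test $C(y,\cdot,\cdot)$. For each good $s$, this outputs $s$ on input $g(s)$ with probability at least $2^{-j}(\eta/(4\lambda j))^d$. In the experiment of (OW), the input $g(s)$ occurs with probability at least $2^{\kappa-\lambda}$. Different outputs are disjoint events, so the inverter succeeds with probability at least
$$\frac{\eta|\Sigma|}{2}\cdot2^{\kappa-\lambda}\cdot2^{-j}\Bigl(\frac{\eta}{4\lambda j}\Bigr)^d\ \ge\ \frac{2^{-2b-(d+1)\gamma\lambda}}{\mathrm{poly}(\lambda)}.$$
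Its size is $2^{O(\gamma\lambda)}\mathrm{poly}(\lambda)$, with an absolute constant in the exponent. Since $2b\le\alpha\lambda/2$, a sufficiently small $\gamma$ makes this contradict (OW) for all large $\lambda$. ∎

Keys can now be arranged in a tree, in the spirit of Goldreich, Goldwasser and Micali [7]. As in the work of Kearns and Valiant [14], the instances carry what is needed for easy decryption.

**Lemma 3.4** *Assume* (OW). *There are $\delta>0$, a polynomial-time function $F$ and a probabilistic algorithm with the following properties for almost all multiples $\lambda$ of $q$.*

(a) *Given $u\in\{0,1\}^\lambda$, the algorithm produces in time $2^{O(\lambda)}$ a table of rows $(y_v,\beta_v)$. The strings $y_v$ have length polynomial in $\lambda$, and always $F(u,y_v)=\beta_v\in\{0,1\}$.*

(b) *Let the table be produced from a uniform $u$. A circuit of size $2^{\delta\lambda}$, given independent uniform rows and the string $y_v$ of one further uniform row, outputs $\beta_v$ with probability at most $\frac12+2^{-\delta\lambda}$.*

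**Proof** A message of $2\lambda$ bits is encrypted under a key $k_0$ as follows. Split it into blocks $w_1,\dots,w_{2q}$ of $b$ bits, choose fresh uniform keys $k_1,\dots,k_{2q}$, and output
$$\mathrm{Enc}(k_{i-1},k_iw_i)\qquad\text{for }i=1,\dots,2q.$$

Let $\tau=\lfloor\gamma\lambda/2\rfloor$. Attach a key $u_v$ to each node $v$ of the full binary tree of depth $\tau$. The root receives $u$, and the other keys are uniform and independent. At each inner node $v$, encrypt $u_{v0}u_{v1}$ under $u_v$ as just described.

The table has one row for each leaf $v$. The string $y_v$ consists of $v$ and the ciphertexts on the path to $v$. The label $\beta_v$ is the first bit of $u_v$. The function $F$ decrypts along the path and outputs this bit; on malformed inputs it outputs $0$. This proves (a).

For (b), there are fewer than $2q\cdot2^\tau$ applications of Enc. Order them by increasing depth, and within a node by increasing $i$. Replace their ciphertexts one after another by independent samples from $\Delta_\lambda$, keeping the labels.

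When an application is reached, all ciphertexts whose messages contained part of its key have already been replaced. This key is used for no other application and determines no label. It is therefore uniform and independent of the current message, the other ciphertexts and the labels. Fix these data and the choice of rows. The prediction experiment is then a circuit of size $O(2^{\delta\lambda})$ whose only input is the current ciphertext. For $\delta=\gamma/5$, Lemma 3.3 shows that the replacement changes the probability of success by at most $2^{-\gamma\lambda}$.

After all replacements, the labels are independent fair bits which are independent of all $y_v$. The circuit sees at most $2^{\delta\lambda}$ rows, and it can do better than guessing only if the test row is among them. Its original probability of success is therefore at most
$$\tfrac12+2^{\delta\lambda-\tau}+2q\cdot2^{\tau-\gamma\lambda}\le\tfrac12+2^{-\delta\lambda}$$
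for large $\lambda$. ∎

**Proof of Theorem 3.1** Define an $r$-operator by
$$\Theta(f)(\langle D,H,y\rangle)=F\bigl(H\cdot D(f),\,y\bigr),$$
where $D$ is an $r$-probe and $H$ is a matrix with $|D|$ columns. On other inputs its value is $0$. Suppose that a learner $M$ predicts $\Theta(S)$ with constant $c$.

Given $n$ and $D$, put
$$N=n+|D|,\qquad \ell=N^2,\qquad Q=(n+\ell)^c,\qquad \lambda=qk\lceil\log N\rceil,$$
with a constant $k$ still to be chosen. Let $H$ have $\lambda$ rows. For every fixed $k$ and all large $N$, the instances $\langle D,H,y_v\rangle$ have length at most $\ell$. With $n,D,H$ fixed, the run of $M$ on such instances is a probabilistic circuit of size at most $N^{c'}$ on the rows of the table, where $c'$ does not depend on $k$. Now choose $k$ so that $2^{\delta\lambda}\ge\max(N^{c'},2Q)$.

Consider the following test $C(H,u)$.

> Produce a table from $u$ by Lemma 3.4. Run $M$ with parameters $n,\ell$ on examples $(\langle D,H,y_v\rangle,\beta_v)$ for independent uniform $v$. Accept iff $M$ correctly predicts the label of a further such example.

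This test does not refer to any target function. Since $\lambda=O(\log N)$, it runs in time polynomial in $N$.

Let $f\in S_n$. If $u=H\cdot D(f)$, then for every $H$ and every resulting table, the examples come from one fixed distribution and are labelled by $\Theta(f)$. So the test accepts with probability at least $\frac12+1/Q$. If instead $u$ is uniform and independent of $H$, then Lemma 3.4 bounds the acceptance probability by $\frac12+1/(2Q)$.

Apply Lemma 3.2 with $K=D(f)$, $j=\lambda$ and $\eta=1/(2Q)$. It gives a probabilistic polynomial-time algorithm which, on input $(1^n,D)$, outputs each of the strings $D(f)$, $f\in S_n$, with probability at least $N^{-O(1)}$. Polynomially many repetitions give a list which contains any given one of them with probability at least $\frac23$. For the finitely many excluded values of $N$, list all strings of length $|D|$.

It remains to remove the randomness. Read a string of length $p$ as a word $y$ of length $\lfloor p/2\rfloor$ followed by a number $i$. Accept it iff $y$ has a $g$-preimage and the $i$-th bit of its least preimage exists and is $1$. This language is decidable in time $2^{O(p)}$. By (OW) it needs circuits of size $2^{\Omega(p)}$ for almost all $p$, since $\lfloor p/2\rfloor$ copies of such a circuit invert $g$.

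So the theorem of Impagliazzo and Wigderson applies. For fixed $n,D,K$, the random strings for which the list contains $K$ are recognized by a circuit whose size is a fixed polynomial in $N$. Run the listing algorithm on every string of the corresponding Impagliazzo–Wigderson set and take the union of the lists. This is a deterministic polynomial-time enumerator for $S$. ∎

**Corollary 3.5** *Assume* (OW).

(a) *One $r$-operator $\Theta$ is universal: $S$ is $r$-robustly predictable iff $\Theta(S)$ is predictable.*
(b) *The $r$-robustly predictable classes are closed under finite unions.*
(c) *If $S$ is $r$-robustly predictable, then $S_n$ has VC dimension $O(\log(n+\ell))$ on strings of length at most $\ell$.*
(d) *One fixed algorithm with an integer parameter learns every $r$-robustly predictable class hyperrobustly, once the parameter is large enough for that class.*

**Proof** The operator in the preceding proof does not depend on $S$, which gives (a). For (b), concatenate the lists. For (c), a shattered set of $m$ strings gives $2^m\le(n+m\ell)^{O(1)}$.

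For (d), use Levin's universal search [15]. With $N=n+|D|$, let $E_c$ run all programs of length at most $c\log N$ on $(1^n,D)$ for $N^c$ steps and list their outputs. An entry of any enumerator's list is specified by that enumerator and a position in the list. Hence every $r$-enumerable class is enumerated by $E_c$ for all large $c$. Now apply Theorem 2.4. ∎

Part (d) gives a precise sense in which coding tricks are excluded. The learner needs to know nothing about the class except how long to search.

## 4 Explanatory Learning and the Class W[P]

For explanatory learners, worst-case hardness suffices, and in the nonuniform setting it is also necessary. *Nonuniform* means that an algorithm receives advice of polynomial length. For a learner the advice depends only on $n,\ell,\varepsilon$, and for an enumerator only on $n,|D|$. The proof of Theorem 2.4 also works with advice. So nonuniformly $r$-enumerable classes are nonuniformly $r$-robustly explainable.

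A *$(\lambda,\ell)$-solver* is a circuit which finds a satisfying assignment for every satisfiable circuit with $\lambda$ inputs and description length at most $\ell$. Consider the following statement.

> **(W)** For every $c$ there is a $k$ such that, for almost all $N$, there is an $\ell\ge N$ for which no $(k\lceil\log N\rceil,\ell)$-solver has size at most $\ell^c$.

Satisfiability of circuits of size $\ell$ with $k\log\ell$ inputs, parameterized by $k$, is complete for W[P]; see Flum and Grohe [5]. Thus (W) is a nonuniform almost-everywhere form of W[P] ≠ FPT. It holds, with $\ell=N$, if 3-SAT on $\lambda$ variables needs circuits of size $2^{\Omega(\lambda)}$ for almost all $\lambda$.

**Theorem 4.1** *For each $r\in\{\mathrm{tt},\mathrm T\}$, statement* (W) *holds iff every nonuniformly $r$-robustly explainable class is nonuniformly $r$-enumerable.*

**Proof** ($\Rightarrow$): As in the method of Pitt and Valiant [18], the learner is used to find consistent hypotheses. For a circuit $\varphi$, define
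$$\Theta(f)(\langle D,H,v,\varphi\rangle)=\varphi\bigl(v\oplus H\cdot D(f)\bigr),$$
with value $0$ on malformed inputs. Let $M$ explain $S$ through $\Theta$.

Suppose that $N=n+|D|$ is large and $\lambda\le N\le\ell$. Let $H$ be a $\lambda\times|D|$ matrix, let $v\in\{0,1\}^\lambda$, and let $\varphi$ have $\lambda$ inputs and description length at most $\ell$. An *attempt* is the following procedure.

> Run $M$ with size $n$, length bound $\ell^3$ and accuracy $\frac12$. Let every example be $\langle D,H,v,\varphi\rangle$ with label $1$. From the hypothesis $h$, compute the assignment $v\oplus H\cdot D(h)$.

If the label is correct for some $f\in S_n$, this assignment satisfies $\varphi$ with probability at least $\frac23$. With everything except $\varphi$ fixed, an attempt is a circuit of size at most $\ell^a$, where $a$ depends only on $M$.

Choose $c$ sufficiently large in terms of $a$. Take $k$ and $\ell$ from (W), and put $\lambda=k\lceil\log N\rceil$. Exhaustive search gives a solver of size at most $2^\lambda\ell^{c-1}$. Hence $\ell<2^\lambda$, and $\ell$ is polynomial in $N$.

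There is a nonempty set $\Phi$ of satisfiable circuits of the above format such that every circuit of size $\ell^a$ solves at most half of $\Phi$. Otherwise one could start with all satisfiable instances, of which there are fewer than $2^{\ell+1}$, and repeatedly solve more than half of those remaining. Then $\ell+1$ circuits would together solve all instances. Running them all and checking their outputs would give a solver of size at most $\ell^c$.

Define a test $C(H,u)$ as follows. Choose $\varphi$ uniformly from $\Phi$, together with its least satisfying assignment $w$. Put $v=u\oplus w$, make an attempt, and accept iff the result satisfies $\varphi$.

If $u=H\cdot D(f)$ with $f\in S_n$, then $v\oplus H\cdot D(f)=w$. So the label is correct, and the test accepts with probability at least $\frac23$. If $u$ is uniform and independent of $H$, then $(H,v)$ is independent of $\varphi$. By the choice of $\Phi$, the test then accepts with probability at most $\frac12$.

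Regard $(\varphi,w)$ as part of the random choices of $C$. Lemma 3.2 recovers $D(f)$ with probability $N^{-O(1)}$, and polynomially many repetitions miss it with probability less than $2^{-2N}$. The random choices have polynomial length, and their distribution depends only on $n$ and $|D|$. For these values there are at most $2^{2N}$ pairs $(D,D(f))$. So one sequence of choices works for all pairs and can serve as advice. For the finitely many excluded $N$, list all strings of length $|D|$.

($\Leftarrow$): Suppose that (W) fails for the constant $c$. Then there are $N_1<N_2<\cdots$ such that $\lambda_k=k\lceil\log N_k\rceil\le N_k$ and there is a $(\lambda_k,\ell)$-solver of size at most $\ell^c$ for every $\ell\ge N_k$.

Let $S_{N_k}$ consist of all functions which vanish outside the first $\lambda_k$ strings. For all other $n$, let $S_n$ contain only the zero function. The probe which queries the first $\lambda_k$ strings has length $O(N_k^2)$ and at least $N_k^k$ outcomes. So $S$ is not $r$-enumerable, even with advice.

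Now let $\Theta$ be any operator. If $n$ is not one of the $N_k$, the learner outputs the zero function. If $n=N_k$, it draws $O(n/\varepsilon)$ examples. It builds a polynomial-size circuit with $\lambda_k$ inputs which tests whether the corresponding member of $S_n$ reproduces all labels under $\Theta$. This circuit is satisfiable, and a solver for it of polynomial size is supplied as advice. By Occam's razor, the solution found is a sufficiently accurate hypothesis with probability at least $\frac23$. Thus $S$ is nonuniformly $r$-robustly explainable. ∎

## 5 Conclusion

If exponentially hard one-way functions exist, Bārzdiņš' conjecture holds for distribution-free learning in polynomial time. A slight advantage in predicting one particular image of a class then forces the class to be enumerable. Enumeration in turn gives one learner for all images which tolerates arbitrary noise. Robust learning and the hyperrobust learning of Ott and Stephan, which differ in the limit, therefore have the same efficient counterpart.

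For nonuniform explanatory learning, the conjecture is equivalent to the worst-case statement (W). For prediction, (OW) has been shown to be sufficient but not necessary. It remains open whether a worst-case assumption suffices there. The proofs also use the freedom to choose the distribution of examples, so they do not cover learning under one fixed distribution.
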